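# Integrable Attention Kernels for Heavy-Tailed Measures: Exact Moment Conditions, Optimal Rates and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention on a probability measure is a ratio of two integrals, and heavy tails can make them infinite. Hargenrader, Calvello and Chen showed that for a kernel $g$ of polynomial growth $q>0$, a moment of order $q+1$ keeps them finite. We find the exact condition. In dimension at least two, attention is defined at almost every weight on every measure with a finite $p$th moment if and only if $\int_{-R}^R g=O(R^p)$. Integrable kernels therefore need no moments, and post-norm transformers built from them converge to their population limit as the ensemble grows. We also find the best rate over all kernels. Averaged over Gaussian score weights, it is $N^{-\min\{1/2,\,p/(p+1)\}}$, and one kernel attains it for every $p>0$. Finally, we prove that increasing kernels cause ensemble collapse when their moment condition fails. On the mirrored Pareto benchmarks, at generic fixed weights, the softmax, squared-ELU and linear-ELU outputs converge to at most two points, while the integrable kernel converges at rate $N^{-1/2}$.

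## 1 Introduction

A transformer that learns a map between probability measures sees each measure through an ensemble of samples. It represents an operator on measures only if its output stabilizes as the ensemble grows. In a post-norm transformer the first attention sublayer acts on unnormalized data, so this depends on the tails of the input.

Hargenrader, Calvello and Chen [1] study the effect of replacing the exponential in softmax by another positive kernel $g$. Their integrability result [1, Section 2 and Appendix A] shows that softmax diverges on mirrored Pareto measures, and that a finite moment of order $q+1$ suffices when $g(s)\le C(1+|s|^q)$ with $q>0$. This always requires more than a first moment. It also does not say what finite ensembles do, whether or not the integrals converge.

We show that the moment requirement is set by the integral of $g$, and that it disappears when $g$ is integrable. A key at distance $R$ from the origin carries a value of size $R$, but it has a bounded score against only a fraction of order $1/R$ of the queries. If $g$ decays in both directions, these two factors cancel.

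### 1.1 Related work

Three lines of research are close to this paper.

**Attention as an operator on measures.** The formulation on measures and its stability on compact sets are due to Vuckovic et al. [2]. For softmax on sub-Gaussian inputs, Bohbot et al. [3] and Cole et al. [4] bound the finite-ensemble error. Baptista et al. [5] prove consistency of post-norm transformers, with an $N^{-1/2}$ attention error, under strong sub-Gaussian assumptions. They also show that finite moments suffice for pre-norm transformers, where attention only sees bounded tokens. Ganguly and Sengupta [6] treat inputs with a finite first moment, using the distance kernel $e^{-|x-y|^2/2h^2}$. Its weighted values are bounded in the key $y$. We keep post-norm blocks and dot-product scores. These scores are constant along hyperplanes, so no choice of $g$ bounds the weighted values.

**Attention kernels.** The closest work is [1], whose four kernels are all increasing. Weights that decay for extreme observations are classical in robust statistics [7] and have been used to make attention robust [8, 9]. Our contribution concerns the moment conditions and rates that follow from such decay.

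**Collapse.** Ensemble collapse is observed during training in [1], where extreme samples are proposed as its cause. Rank collapse of post-norm transformers [10] is a related failure, studied at initialization and during training. The collapse proved here arises in one sublayer as the ensemble grows.

### 1.2 Contributions

The results fall into three groups.

- **Exact moment condition.** For each $p\ge0$ we characterize the kernels that can be used on all measures with a finite $p$th moment (Theorem 1).
- **Optimal rates.** We give matching upper and lower bounds for the best ensemble error over all kernels (Theorem 2).
- **Collapse.** We prove collapse for increasing kernels without assuming regular tails (Theorem 3), and we classify the kernels of [1] on its benchmarks (Theorem 4).

## 2 Background: Attention on measures and tail integrability

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm and $\bar y=(y,1)\in\mathbb R^{d+1}$. The class $\mathcal P_p$ consists of the probability measures on $\mathbb R^d$ with a finite $p$th moment, so $\mathcal P_0$ contains all of them. We write $\mathsf W_1$ for the 1-Wasserstein distance. The constants $c,C>0$ may change between lines and never depend on $N$.

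A *kernel* is a locally Lipschitz function $g:\mathbb R\to(0,\infty)$. For $b\in\mathbb R^{d+1}$, define

$$
\mathcal D(b;\nu)=\int g(\langle b,\bar y\rangle)\,\nu(dy),\qquad
\mathcal N(b;\nu)=\int g(\langle b,\bar y\rangle)\,|\bar y|\,\nu(dy).
$$

Then $0<\mathcal D\le\mathcal N$. When $\mathcal N(b;\nu)<\infty$, the attention output is

$$
\mathfrak A(b;\nu)=\frac1{\mathcal D(b;\nu)}\int g(\langle b,\bar y\rangle)\,y\,\nu(dy).
$$

In self-attention a query $x$ supplies $b=M\bar x$, where $M\in\mathbb R^{(d+1)\times(d+1)}$ is the score matrix.

**Definition 1.** The matrix $M$ is *admissible* for $\nu$ if $\mathcal N(M\bar x;\nu)<\infty$ for $\nu$-almost every $x$.

This is what is needed to push $\nu$ forward by attention.

**Remark 1.** The condition of [1] cannot be improved without discarding a null set. Suppose $\mathcal N(b;\nu)<\infty$ for every $b$ and every $\nu\in\mathcal P_p$. Taking $b=0$ gives $p\ge1$. Moreover $g(s)=O(|s|^{p-1})$ at infinity. Otherwise, choose $|s_k|\ge1$ with $g(s_k)\ge4^k|s_k|^{p-1}$, put mass proportional to $2^{-k}|s_k|^{-p}$ at $s_ke_1$, and take $b=e_1$.

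## 3 Methods

We describe the architecture, the ensemble error and the kernels.

### 3.1 Setting: post-norm transformers on measures

We use the single-head architecture of [1] without preprocessing. A point is embedded as $E\bar x\in\mathbb R^D$, and the first sublayer is $u\mapsto\mathrm{LN}(\alpha u+\mathrm{Attn}(u))$ with $\alpha>0$. Its score matrix is $M=E^\top K^\top QE/\sqrt{d_K}$. Layer normalization has the usual positive constant under its square root.

Identify the centered subspace of $\mathbb R^D$ with $\mathbb R^{D-1}$. Up to an affine map of its output, the first sublayer is

$$
F(x;\nu)=\pi\big(U\bar x+W\,\mathfrak A(M\bar x;\nu)\big),\qquad \pi(z)=\frac z{\sqrt{1+|z|^2}}, \tag{1}
$$

for matrices $U,W$ determined by the weights. The Jacobian of $\pi$ is symmetric, with eigenvalues in $[(1+|z|^2)^{-3/2},1]$. Hence $\pi$ is 1-Lipschitz, and it is bi-Lipschitz on bounded sets.

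The rest of the network is a map $\Gamma(z;\rho)$ of a token $z$ and a token law $\rho$ on the closed unit ball. It is any finite composition of post-norm attention sublayers and locally Lipschitz tokenwise maps. Its kernels are arbitrary and may be softmax. The whole network is

$$
\Phi(x;\nu)=\Gamma\big(F(x;\nu);\,F(\cdot;\nu)_\sharp\nu\big).
$$

We call the weights *nondegenerate* if $M$ and its leading $d\times d$ block are invertible and $W$ is injective.

For $D,d_K\ge d+2$, the map $(E,Q,K,V)\mapsto(M,U,W)$ is polynomial and attains every triple with $U$ injective. It is therefore a submersion almost everywhere. So a property of almost every $(M,U,W)$, such as nondegeneracy, holds for almost every choice of the original weights.

### 3.2 Ensemble error

Let $X_1,X_2,\dots$ be i.i.d. with law $\nu$, and let $\nu_N$ be the empirical measure of the first $N$. The *output ensemble* is $\hat\mu_N=\Phi(\cdot;\nu_N)_\sharp\nu_N$. The *ensemble error* is

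$$
\Delta_N=\frac1N\sum_{i=1}^N\big|\Phi(X_i;\nu_N)-\Phi(X_i;\nu)\big|.
$$

Write $\Delta_N^{(1)}$ for the same quantity with $F$ in place of $\Phi$. Upper bounds are stated for $\Delta_N$. Lower bounds are stated for $\Delta_N^{(1)}$, because $\Gamma$ could be constant.

### 3.3 Attention kernels

The *cumulative growth* of a kernel is

$$
G(R)=\int_{-R}^Rg(s)\,ds .
$$

The softmax, squared-ELU, linear-ELU and log-ELU kernels of [1] are increasing. For $s\ge0$ they equal $e^s$, $(1+s)^2$, $1+s$ and $1+\log(1+s)$, respectively.

We add an integrable kernel. Put $\ell(t)=(1+t)\log^2(e+t)$, fix any $s_0>0$, and let $[s]$ denote $s$ clipped to $[-s_0,s_0]$. Define

$$
g_\star(s)=e^{[s]}\min\{1,\ \ell(s_0)/\ell(|s|)\}.
$$

This kernel equals the exponential on $[-s_0,s_0]$. Substituting it for softmax therefore changes nothing on data whose scores lie in that window. The proofs use only that $g_\star(s)\asymp1/\ell(|s|)$.

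## 4 Results

Table 1 summarizes the consequences for these five kernels.

**Table 1.** The third column follows from Theorem 1 and the fourth from Theorem 4. Here $a_2\in(1,2)$ is the index of the heavier tail.

| kernel | order of $G(R)$ | usable on all of $\mathcal P_p$ | mirrored Pareto benchmarks, $N\to\infty$ |
|---|---|---|---|
| softmax | $e^R$ | never | collapse to at most two points |
| squared-ELU | $R^3$ | iff $p\ge3$ | collapse to at most two points |
| linear-ELU | $R^2$ | iff $p\ge2$ | collapse to at most two points |
| log-ELU | $R\log R$ | iff $p>1$ | converges, error $\ge cN^{-(1-1/a_2)}$ |
| $g_\star$ | $1$ | for all $p\ge0$ | converges, error $\le CN^{-1/2}$ |

### 4.1 The exact moment condition

**Theorem 1.** *Let $g$ be a kernel and $p\ge0$.*

*(a) If $G(R)=O(R^p)$ as $R\to\infty$, then for every $\nu\in\mathcal P_p$, Lebesgue-almost every $M$ is admissible.*

*(b) Otherwise there is a $\nu\in\mathcal P_p$ with a density for which no invertible $M$ is admissible. For every such $M$ and $\nu$-almost every $x$, $|\mathfrak A(M\bar x;\nu_N)|\to\infty$ almost surely.*

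*(c) If $g$ is integrable and $|s|g(s)$ is bounded, then every invertible $M$ is admissible for every $\nu$ with a density.*

*(d) Whenever $M$ is admissible for $\nu$, almost surely $\Delta_N\to0$ and $\mathsf W_1(\hat\mu_N,\Phi(\cdot;\nu)_\sharp\nu)\to0$. This holds for all $U$, $W$ and $\Gamma$.*

At $p=0$, the theorem says that a kernel works on every probability measure exactly when it is integrable. Part (c) applies to $g_\star$. It shows that one fixed network converges on all measures with a density, however heavy their tails. Appendix A gives the proof.

### 4.2 Optimal rates

In this subsection $U$, $W$ and $\Gamma$ are fixed. The matrix $M$ is Gaussian and independent of the sample, with any mean and any positive definite covariance. This covers arbitrarily small random perturbations of any given $M$. Expectations are over both $M$ and the sample. Let

$$
\mathcal B_p=\Big\{\nu:\int|y|^p\,\nu(dy)\le1\Big\},\qquad \gamma(p)=\min\Big\{\frac12,\ \frac p{p+1}\Big\}.
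$$

**Theorem 2.** *Let $p>0$.*

*(a) For $g=g_\star$,*
$$\sup_{\nu\in\mathcal B_p}\mathbb E\Delta_N\le CN^{-\gamma(p)}.$$

*(b) Let $W$ be injective and let $g$ be any kernel with $G(R)=O(R^p)$. Then for all large $N$,*
$$\sup_{\nu\in\mathcal B_p}\mathbb E\Delta^{(1)}_N\ge cN^{-\gamma(p)}.$$

*(c) If in (b) also $g(s)\ge cs^q$ for all large $s$, where $q\ge0$, then the supremum is at least $cN^{-(1-(q+1)/p)}$ for all large $N$.*

By Theorem 1(b), the kernels omitted from part (b) do not define an operator on $\mathcal P_p$. So $g_\star$ is rate-optimal among all kernels, for all $p$ at once. It reaches $N^{-1/2}$ under a first moment. By part (c) with $q=0$, a nondecreasing kernel needs at least a second moment to do so. Appendix B gives the proof.

### 4.3 Ensemble collapse

Call a nondecreasing function $h:[0,\infty)\to(0,\infty)$ *doubling* if $h(2t)\le Ch(t)$ for all $t$.

**Theorem 3.** *Let $g$ be nondecreasing, let the weights be nondegenerate, and let $\nu$ have full support. Suppose there is a doubling $h$ such that $g/h$ is nondecreasing on $[0,\infty)$ and*
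$$\int|\bar y|\,h(|\bar y|)\,\nu(dy)=\infty .$$
*Then, almost surely, a subsequence of $\hat\mu_N$ converges in $\mathsf W_1$ to a measure with an atom of mass at least*
$$w=\inf_{|\theta|=1}\nu\{x:\langle M\bar x,(\theta,0)\rangle>0\}>0 .$$

For softmax, take $h(t)=(1+t/k)^k$ with $k$ large. Collapse then occurs on every fully supported measure that has an infinite moment.

For the three ELU kernels, take $h=g$. If $\int|\bar y|g(|\bar y|)\,d\nu$ is finite, then every $M$ is admissible and Theorem 1(d) gives convergence. If it is infinite, Theorem 3 gives collapse. Thus one integral decides the outcome for each fully supported measure.

The two outcomes are distinct. If $\nu$ has no atoms and $M$ is admissible, then $F(\cdot;\nu)_\sharp\nu$ has no atoms for almost every $U$. Indeed, for $x\ne x'$ the equation $F(x;\nu)=F(x';\nu)$ holds only on a null set of $U$, and Tonelli's theorem applies.

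### 4.4 The mirrored Pareto benchmarks

The heavy-tailed inputs of [1] are the laws of $TZ$, where $T\in\mathbb R^{2\times2}$ is invertible and $Z_1,Z_2$ are independent with densities

$$
f_k(z)=\tfrac{a_k}2\,(1+|z-1|)^{-a_k-1}.
$$

Almost every instance of either benchmark has $1<a_2<2\le a_1$.

**Theorem 4.** *Let $\nu$ be such a measure with $1<a_2<2\le a_1$, and fix any nondegenerate weights.*

*(a) Suppose $g$ is nondecreasing and $g(s)/(1+s)$ is nondecreasing on $[0,\infty)$, as for softmax, squared-ELU and linear-ELU. Then $\hat\mu_N$ converges almost surely in $\mathsf W_1$ to a deterministic measure supported on at most two points.*

*(b) Suppose $g$ is nondecreasing and $M$ is admissible, as for log-ELU. Then $\mathbb E\Delta_N^{(1)}\ge cN^{-(1-1/a_2)}$ for all large $N$.*

*(c) For $g=g_\star$, $\mathbb E\Delta_N\le CN^{-1/2}$.*

Part (a) holds along the whole sequence, and part (c) involves no averaging over weights. Appendix C proves Theorem 3 and Appendix D proves Theorem 4.

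## 5 Conclusion

The cumulative growth of a kernel determines which moments attention needs. An integrable kernel in the first sublayer removes the moment assumption, and $g_\star$ also gives the best ensemble rate on every moment class. Two of the three slower-growing kernels of [1] still collapse on its benchmarks as the ensemble grows.

**Limitations.** The weights and the kernel are fixed as $N\to\infty$. Theorem 4(a) is therefore compatible with the successful ELU runs of [1] at $N=16384$, and it does not describe training dynamics. Theorem 2 averages over the score matrix. The constants depend on the weights and on the window $s_0$. We have not trained models with $g_\star$.

**Future work.** It would be useful to characterize the measures for which the optimal rate holds at every invertible score matrix, and to allow kernels that depend on $N$. Experiments could test whether integrable kernels also stabilize training.

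## A Cumulative growth and attention integrability

### A.1 The later layers

After the first sublayer all tokens are bounded. The next proposition combines known compact-support stability [2, 5] with the usual coupling from propagation of chaos [11].

**Proposition 1.** *With $C$ depending only on $\Gamma$,*
$$|\Gamma(z;\rho)-\Gamma(z';\rho')|\le C\big(|z-z'|+\mathsf W_1(\rho,\rho')\big).$$
*If $M$ is admissible, then $\mathbb E\Delta_N\le C(\mathbb E\Delta_N^{(1)}+N^{-1/2})$.*

*Proof.* The inputs to each later layer lie in a fixed compact set. On that set the layer has the form $\phi(z,\int k(z,z')\rho(dz'))$, where $k$ collects the two attention integrands. The function $k$ is bounded and Lipschitz. The function $\phi$ is Lipschitz on the relevant range, because the denominator is bounded below. Kantorovich duality and induction over layers give the first claim.

For the second, let $\hat z_i$ and $z_i$ be the tokens entering a layer when the context is $\nu_N$ and $\nu$, respectively. The $z_i$ are i.i.d. with the population law $\rho$ of that layer. The $i$th outputs differ by at most

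$$
C|\hat z_i-z_i|+\frac CN\sum_j|\hat z_j-z_j|+C\Big|\frac1N\sum_jk(z_i,z_j)-\int k(z_i,z')\rho(dz')\Big|.
$$

Conditioning on $z_i$ shows that the last term has mean $O(N^{-1/2})$. Average over $i$ and iterate. ∎

### A.2 Proof of Theorem 1

**(a)** We average over the query vector, as in the classical proofs of projection theorems [12]. Enclose the ball $|b|\le t$ in a cube with one axis parallel to $\bar y$. Then

$$
\int_{|b|\le t}g(\langle b,\bar y\rangle)\,|\bar y|\,db\le(2t)^d\int_{-t}^tg(u|\bar y|)\,|\bar y|\,du=(2t)^d\,G(t|\bar y|).
$$

The right side is $\nu$-integrable, so $\{b:\mathcal N(b;\nu)=\infty\}$ is null. For each $x$ the linear map $M\mapsto M\bar x$ is onto, so it pulls this set back to a null set. Tonelli's theorem in $(M,x)$ finishes the proof.

**(b)** Choose $1\le R_k\uparrow\infty$ with $G(R_k)\ge4^kR_k^p$. Let $\rho_k$ be uniform on

$$[R_k,2R_k]\times[-kR_k,kR_k]\times[0,R_k]^{d-2},$$

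and let $\nu$ be proportional to $\sum_k2^{-k}R_k^{-p}\rho_k$. Its $p$th moment is at most $C\sum_k2^{-k}k^p<\infty$.

For invertible $M$, the vector $b=M\bar x$ has $b_2\ne0$ for $\nu$-almost every $x$. Fix such a $b$. On the $k$th box, the terms of $\langle b,\bar y\rangle$ other than $b_2y_2$ are $O(R_k)$. So for large $k$ the score sweeps all of $[-R_k,R_k]$ as $y_2$ varies, whatever the other coordinates are. Hence

$$
\int g(\langle b,\bar y\rangle)\,y_1\,\rho_k(dy)\ge\frac{G(R_k)}{2k|b_2|}.
$$

Summing over $k$ gives $\int g(\langle b,\bar y\rangle)y_1\,d\nu=\infty$. In particular $\mathcal N(b;\nu)=\infty$.

By the strong law, $S_N=\int g(\langle b,\bar y\rangle)y_1\,d\nu_N\to\infty$ almost surely. For each $\tau>0$, the part of the support with $y_1\le\tau$ is bounded, so $\mathcal D(b;\nu_N)\le C_\tau+S_N/\tau$. The first coordinate of $\mathfrak A(b;\nu_N)$ is $S_N/\mathcal D(b;\nu_N)$, which therefore tends to infinity.

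**(c)** Fix $t\ge1$. Write $M^\top\bar y=(v,v_0)$, so that the score is $\langle v,x\rangle+v_0$. Put $m=|M^\top\bar y|\ge c|\bar y|$.

If $|v|\ge m/(4t)$, integration along $v$ gives
$$\int_{|x|\le t}g(\langle v,x\rangle+v_0)\,dx\le(2t)^{d-1}\|g\|_{L^1}/|v|.$$
Otherwise $|v_0|\ge3m/4$. The score then has modulus at least $m/2$ on $|x|\le t$, so the integrand is at most $C/m$.

In both cases the integral is at most $C_t/|\bar y|$. Hence $\int_{|x|\le t}\mathcal N(M\bar x;\nu)\,dx\le C_t$, and the claim follows because $\nu$ has a density.

**(d)** Put $\psi(x,y)=g(\langle M\bar x,\bar y\rangle)\bar y$. Let $m(x)$ and $m_N(x)$ be its integrals in $y$ against $\nu$ and $\nu_N$. The sets

$$
S_k=\{x:\ |x|\le k,\ \mathcal N(M\bar x;\nu)\le k,\ \mathcal D(M\bar x;\nu)\ge1/k\}
$$

increase to a set of full measure. On $S_k$,
$$|F(x;\nu_N)-F(x;\nu)|\le C_k|m_N(x)-m(x)|.$$
This follows from the quotient formula when $|m_N-m|\le1/(2k)$, and from $|F|\le1$ otherwise.

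Fix $\tau>k$ and split $\psi$ according to whether $|y|\le\tau$. The part with $|y|\le\tau$ is bounded and uniformly Lipschitz in $|x|\le k$. Its empirical integral therefore converges uniformly on that ball, almost surely.

For the other part, let $\chi_\tau(x,y)=1_{S_k}(x)|\psi(x,y)|1_{|y|>\tau}$. This function is $\nu\otimes\nu$-integrable and vanishes on the diagonal. Hoeffding's strong law [13, Section 5.4] states that $N^{-2}\sum_{i\ne j}\chi(X_i,X_j)\to\iint\chi\,d\nu\,d\nu$ almost surely for integrable $\chi$. Together with the ordinary strong law, it gives

$$
\limsup_N\Delta_N^{(1)}\le2\nu(S_k^c)+2C_k\iint\chi_\tau\,d\nu\,d\nu .
$$

Let $\tau\to\infty$ and then $k\to\infty$ to obtain $\Delta_N^{(1)}\to0$. The points $F(X_i;\nu)$ are bounded and i.i.d., so their empirical law converges in $\mathsf W_1$ almost surely. The first claim of Proposition 1 now gives both conclusions. ∎

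## B The ensemble error

At fixed admissible weights, put

$$
\mathrm{err}_N(x)=\mathbb E\big[\,|F(x;\nu_N)-F(x;\nu)|\ \big|\ X_1=x\big].
$$

By exchangeability, $\mathbb E\Delta_N^{(1)}=\int\mathrm{err}_N\,d\nu$.

From now on $b=M\bar x$ and $g_j=g(\langle b,\bar X_j\rangle)$. We write $\mathcal D,\mathcal N,\mathfrak A$ for the values at $(b;\nu)$, and $\mathcal D_N,\mathfrak A_N$ for the values at $(b;\nu_N)$.

### B.1 The upper bound

**Proposition 2.** *Let $g$ be bounded, $r\in(1,2]$, and $\mathcal I_r=\int g(\langle b,\bar y\rangle)^r|\bar y|^r\,\nu(dy)$. With $C$ depending only on $d$, $\|g\|_\infty$ and $W$,*

$$
\mathrm{err}_N(x)\le C\min\Big\{1,\ \frac{\mathcal I_r^{1/r}}{\mathcal D\,N^{1-1/r}}+\frac{\mathcal N}{\mathcal D^{3/2}N^{1/2}}+\frac{g(\langle b,\bar x\rangle)\,|\bar x|}{\mathcal D\,N}\Big\}. \tag{2}
$$

*Proof.* We always have $\mathrm{err}_N\le2$. The middle fraction in (2) is at least $(N\mathcal D)^{-1/2}$, so we may assume $N\mathcal D\ge1$. For $j\ge2$, $\operatorname{Var}g_j\le\|g\|_\infty\mathcal D$. Hence

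$$
\mathbb E|\mathcal D_N-\mathcal D|\le C/N+C(\mathcal D/N)^{1/2}\le C(\mathcal D/N)^{1/2}.
$$

The event $\mathcal D_N<\mathcal D/2$ thus has probability at most $C(N\mathcal D)^{-1/2}$.

Let $n=\mathcal D\mathfrak A$ and $n_N=\mathcal D_N\mathfrak A_N$. Off that event,

$$
|\mathfrak A_N-\mathfrak A|\le\frac2{\mathcal D}\Big(|n_N-n|+\frac{\mathcal N}{\mathcal D}\,|\mathcal D_N-\mathcal D|\Big).
$$

Independent centered real variables satisfy $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$ [14]. Apply this coordinatewise to the terms $j\ge2$, and use $|n|\le\mathcal I_r^{1/r}$. This gives

$$
\mathbb E|n_N-n|\le g(\langle b,\bar x\rangle)|\bar x|/N+C\,\mathcal I_r^{1/r}N^{1/r-1}.
$$

Since $\pi$ is 1-Lipschitz, (2) follows. ∎

*Proof of Theorem 2(a).* Take $r=\min\{2,1+p\}$, so that $\gamma(p)=1-1/r$ and $r-1\le p$. Put $L=|\bar x|$. All constants below are uniform over $\mathcal B_p$.

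By Markov's inequality, $\nu(|\bar y|\le C)\ge1/2$. Hence

$$
1/\mathcal D\le C\ell(|b|)\le C(1+\|M\|)^2\,\ell(L). \tag{3}
$$

The density of $M$, multiplied by $(1+\|M\|)^3$, is at most a constant times the density of a matrix with i.i.d. centered Gaussian entries of large enough variance $\sigma^2$. Write $\mathbb E'$ for expectation under that law.

Under $\mathbb E'$, the score $\langle M\bar x,\bar y\rangle$ is Gaussian with standard deviation $\sigma L|\bar y|$. Since $g_\star^u$ is integrable,

$$
\mathbb E'g_\star(\langle M\bar x,\bar y\rangle)^u\le\frac C{L|\bar y|}\qquad(1\le u\le2).
$$

Consequently,

$$
\mathbb E'\mathcal I_r\le\frac CL\int|\bar y|^{r-1}d\nu\le\frac CL,\qquad
\mathbb E'\mathcal N\le\frac CL,\qquad
\mathbb E'\big[g_\star(\langle b,\bar x\rangle)L\big]\le\frac CL.
$$

Insert (3) into (2), average over $M$, and use Jensen's inequality for the first term. The result is

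$$
\begin{aligned}
\mathbb E_M\,\mathrm{err}_N(x)&\le C\min\Big\{1,\ \frac{\ell(L)}{L^{1/r}N^{\gamma(p)}}+\frac{\ell(L)^{3/2}}{LN^{1/2}}+\frac{\ell(L)}{LN}\Big\}\\
&\le C\log^3(e+L)\,(L/N)^{\gamma(p)} .
\end{aligned}
$$

The last step uses the sum when $L\le N$ and the bound $1$ when $L>N$. Because $\gamma(p)<p$, integrating against $\nu$ gives $\mathbb E\Delta_N^{(1)}\le CN^{-\gamma(p)}$. Proposition 1 extends the bound to $\Delta_N$. ∎

### B.2 The lower bounds

The next proposition shows that the other keys cannot reliably cancel one large weighted value.

**Proposition 3.** *Let $W$ be injective and $H\ge1$. Suppose that $|x|,|b|,\mathcal N\le H$, that $\nu(|y|\le H)\ge1/2$, and that*
$$\nu\{y:\ g(\langle b,\bar y\rangle)\,|y|\ge t\}\ge\frac1{HN}.$$
*Then $\mathrm{err}_N(x)\ge ct/N$ whenever $t,N\ge C$. The constants depend only on $H$, $g$, $U$ and $W$.*

*Proof.* The hypotheses give $\mathcal D\ge c$ and $|\mathfrak A|\le C$. Put $\xi_j=g_j(X_j-\mathfrak A)$, so that

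$$
\mathfrak A_N-\mathfrak A=\frac1{N\mathcal D_N}\sum_{j=1}^N\xi_j .
$$

If $|X_j|\le H$, then $|\xi_j|\le C$. If $g_j|X_j|\ge t$ and $t$ is large, local boundedness of $g$ forces $|X_j|\ge2|\mathfrak A|$, so $|\xi_j|\ge t/2$. Therefore, for $j\ge2$ and an independent copy $\xi_j'$,
$$\mathbb P(|\xi_j-\xi_j'|>t/4)\ge1/(2HN).$$

Lévy's inequality [15, Proposition 2.3] states that $\mathbb P(\max_j|\zeta_j|>u)\le2\,\mathbb P(|\sum_j\zeta_j|>u)$ for independent symmetric vectors $\zeta_j$. Given $X_1=x$, the vector $\xi_1$ is constant, so symmetrization yields

$$
\mathbb P\Big(\Big|\sum_{j=1}^N\xi_j\Big|>\frac t8\Big)\ge\frac14\,\mathbb P\Big(\max_{j\ge2}|\xi_j-\xi_j'|>\frac t4\Big)\ge\frac{1-e^{-1/(4H)}}4=:c_0 .
$$

By the inequalities of Markov and Chebyshev, for large $N$ we have $\mathcal N(b;\nu_N)\le C$ and $\nu_N(|y|\le H)\ge1/4$ with probability at least $1-c_0/2$. On that event $c\le\mathcal D_N\le C$ and $|\mathfrak A_N|\le C$.

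So with probability at least $c_0/2$, the vectors $\mathfrak A_N$ and $\mathfrak A$ are bounded and differ by at least $ct/N$. The claim follows because $W$ is injective and $\pi$ is bi-Lipschitz on bounded sets. ∎

*Proof of Theorem 2(b) and (c).* Each measure below lies in $\mathcal B_p$ and, for large $N$, gives the origin mass at least $1/2$. For $x=0$, the vector $b$ is the last column of $M$. With positive probability,
$$3\le b_2\le4,\qquad|b_k|\le1\quad(k\ne2).$$
It suffices to bound $\mathrm{err}_N(0)$ below, uniformly over such $b$.

*The exponent $p/(p+1)$.* Let $R=N^{1/(p+1)}$ and $\varepsilon=(2R)^{-p}$. Take $\nu=(1-\varepsilon)\delta_0+\varepsilon\rho$, where $\rho$ is uniform on the segment $\{Re_1+ue_2:|u|\le R\}$.

Under $\rho$, the score is uniform on an interval of length $2Rb_2$. This interval contains $[-1,1]$ and lies in $[-6R,6R]$. Thus $\mathcal N\le C+\varepsilon G(6R)\le C$.

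The points of the segment with score in $[-1,1]$ have $\nu$-mass at least $\varepsilon/(4R)=2^{-p-2}/N$. At these points $g(\langle b,\bar y\rangle)|y|\ge R\min_{[-1,1]}g$. Proposition 3 gives
$$\mathrm{err}_N(0)\ge cR/N=cN^{-p/(p+1)}.$$

*The exponent $1/2$.* Take $\nu=(\delta_0+\delta_{e_1})/2$ and put $f=\nu_N(\{e_1\})$. Then
$$\mathfrak A_N=\frac{\kappa f}{\kappa f+1-f}\,e_1,\qquad\kappa=\frac{g(b_1+b_{d+1})}{g(b_{d+1})}\in[c,C].$$
The derivative of this fraction in $f$ is bounded below on $[0,1]$. Hence
$$\mathrm{err}_N(0)\ge c\,\mathbb E\big[|f-\tfrac12|\ \big|\ X_1=0\big]\ge cN^{-1/2}.$$
This completes (b).

*Part (c).* Let $R=N^{1/p}$ and $\nu=(1-1/N)\delta_0+\rho/N$, where $\rho$ is uniform on $\{ue_2:R/2\le u\le R\}$. For large $N$ the scores on this segment lie in $[R,5R]$, and $\mathcal N\le C+CG(5R)/N\le C$. Proposition 3 applies with $t=cR^{q+1}$ and gives the claim. ∎

## C Ensemble collapse

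We use the following consequence of (1). The vector $\sum_{j\le N}g_j\bar X_j$ is a positive multiple of $(\mathfrak A_N,1)$. Suppose that its direction tends to $(\theta,0)$, uniformly for $x$ in a bounded set. Then $|\mathfrak A_N|\to\infty$ and $\mathfrak A_N/|\mathfrak A_N|\to\theta$. For injective $W$, it follows that

$$
F(x;\nu_N)\to z_\theta:=\frac{W\theta}{|W\theta|}\qquad\text{uniformly on that set.} \tag{4}
$$

We also need a theorem of Kesten [16], and include a short proof.

**Proposition 4 (Kesten).** *Let $\xi_j$ be positive and i.i.d. with infinite mean, and let $S_n=\xi_1+\dots+\xi_n$. Then $\limsup_n\xi_{n+1}/S_n=\infty$ almost surely.*

*Proof.* The function $m(s)=\mathbb E\min\{\xi_1,s\}$ is concave and unbounded, with right derivative $m'(s)=\mathbb P(\xi_1>s)$. Fix an integer $k\ge1$, and work on the event that $\xi_{n+1}\le kS_n$ for all large $n$. The conditional Borel–Cantelli lemma gives $\sum_nm'(kS_n)<\infty$ almost surely on this event. The nonnegative variables

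$$
\zeta_n=m'(kS_n)\,\frac{\min\{\xi_{n+1},kS_n\}}{m(kS_n)}
$$

have conditional mean $m'(kS_n)$ given $\xi_1,\dots,\xi_n$. Hence $\sum_n\zeta_n<\infty$ almost surely on the event as well.

By concavity, $\log m(kS_{n+1})-\log m(kS_n)\le k\zeta_n$ for all large $n$. So $m(kS_n)$ stays bounded, although $S_n\to\infty$. The event is therefore null for every $k$. ∎

*Proof of Theorem 3.* By nondegeneracy, the set defining $w$ is an open half-space for each $\theta$, so it has positive mass. This mass is lower semicontinuous in $\theta$ by Fatou's lemma. Compactness gives $w>0$.

Put $\xi_j=|\bar X_j|h(|\bar X_j|)$ and $R_N=|\bar X_N|$. Fix a sample path on which Proposition 4 holds and $\nu_N\to\nu$ weakly. Along a subsequence, $\sum_{j<N}\xi_j=o(\xi_N)$. Since $h$ is doubling, this implies $\max_{j<N}|\bar X_j|=o(R_N)$, and in particular $R_N\to\infty$. Passing to a further subsequence, we may assume that $\bar X_N/R_N\to(\theta,0)$ with $|\theta|=1$.

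For $\eta\in(0,1)$, consider the open set

$$
O_\eta=\{x:\ |x|<1/\eta,\ |M\bar x|<1/\eta,\ \langle M\bar x,(\theta,0)\rangle>2\eta\}.
$$

For large $N$ in the subsequence and all $x\in O_\eta$, we have $g_N\ge g(\eta R_N)$. Also $|\bar X_j|/\eta\le\eta R_N$ for $j<N$. Monotonicity of $g$ and $g/h$, followed by doubling, gives

$$
g_j\le g(|\bar X_j|/\eta)\le\frac{h(|\bar X_j|/\eta)}{h(\eta R_N)}\,g(\eta R_N)\le C_\eta\,\frac{h(|\bar X_j|)}{h(R_N)}\,g_N .
$$

Therefore, uniformly on $O_\eta$,

$$
\sum_{j<N}g_j|\bar X_j|\le C_\eta\,g_NR_N\,\frac{\sum_{j<N}\xi_j}{\xi_N}=o(g_NR_N).
$$

So (4) holds on $O_\eta$.

Let $\rho_N=F(\cdot;\nu_N)_\sharp\nu_N$. By compactness, a further subsequence converges in $\mathsf W_1$ to some $\rho$. By the portmanteau theorem, every closed ball of positive radius about $z_\theta$ has $\rho$-mass at least $\liminf_N\nu_N(O_\eta)\ge\nu(O_\eta)$. Letting the radius and $\eta$ tend to zero gives $\rho(\{z_\theta\})\ge w$.

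By Proposition 1, $\hat\mu_N=\Gamma(\cdot;\rho_N)_\sharp\rho_N$ converges along this subsequence to $\Gamma(\cdot;\rho)_\sharp\rho$. The limit has mass at least $w$ at $\Gamma(z_\theta;\rho)$. ∎

## D The mirrored Pareto family

Let $\bar T=\operatorname{diag}(T,1)$. Replacing $(M,U,W)$ by $(\bar T^\top M\bar T,\,U\bar T,\,WT)$ preserves nondegeneracy and reduces Theorem 4 to $T=I$. The coordinate $b_2=(M\bar x)_2$ is a nonconstant affine function of $x$. It is therefore nonzero almost everywhere, and takes each sign with positive probability.

### D.1 Collapse to two points

*Proof of Theorem 4(a).* Fix $a\in(a_2,2)$ and put $v_j=1+|X_{j,1}|$. The following three facts hold almost surely.

1. For all large $N$, some $j\le N$ has $v_j\le2$ and $X_{j,2}\ge N^{1/a}$. The same holds with $X_{j,2}\le-N^{1/a}$. Indeed, each failure probability is at most $\exp(-cN^{1-a_2/a})$, which is summable.
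2. We have $\sum_{j\le N}v_j^2=o(N^{2/a})$, and hence $\max_{j\le N}v_j=o(N^{1/a})$. This is the Marcinkiewicz–Zygmund strong law with exponent $a/2<1$, which applies because $\mathbb Ev_1^a<\infty$.
3. We have $\sum_{j\le N}|\bar X_j|=O(N)$.

Fix $\eta\in(0,1)$ and $\varepsilon\in(0,\eta^2)$. Consider queries with $|x|,|b|<1/\eta$ and $b_2>\eta$. All estimates below are uniform over these queries. The $j$th score differs from $b_2X_{j,2}$ by at most $v_j/\eta$. Split the indices $j\le N$ into

$$
J_+=\{X_{j,2}>v_j/\varepsilon\},\qquad J_0=\{|X_{j,2}|\le v_j/\varepsilon\},\qquad J_-=\{X_{j,2}<-v_j/\varepsilon\}.
$$

Put

$$
\Sigma=\sum_{J_+}g_jX_{j,2},\qquad t_N=\tfrac12\eta N^{1/a},\qquad \kappa_N=\frac{g(t_N)}{1+t_N}\ge g(0).
$$

For large $N$, the first index in fact 1 lies in $J_+$ and has score at least $t_N$. Hence $\Sigma\ge c\kappa_NN^{2/a}$. We compare the remaining terms with $\Sigma$.

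- On $J_0$, both $|\bar X_j|$ and the score are at most $Cv_j$, and $Cv_j\le t_N$ for large $N$. So $g_j\le\kappa_N(1+Cv_j)$. Fact 2 gives $\sum_{J_0}g_j|\bar X_j|=o(\Sigma)$.
- On $J_-$, the score is nonpositive, so $g_j\le g(0)$. Fact 3 gives $\sum_{J_-}g_j|\bar X_j|=o(\Sigma)$.
- On $J_+$, we have $|\bar X_j-X_{j,2}(e_2,0)|\le v_j\le\varepsilon X_{j,2}$.

Together these give

$$
\Big|\Sigma^{-1}\sum_{j\le N}g_j\bar X_j-(e_2,0)\Big|\le\varepsilon+o(1).
$$

Since $\varepsilon$ is arbitrary, (4) holds with $\theta=e_2$. For $b_2<-\eta$, the same argument with $-X_{j,2}$ in place of $X_{j,2}$ gives $\theta=-e_2$. Letting $\eta\to0$ shows that, almost surely,

$$
F(\cdot;\nu_N)_\sharp\nu_N\to\rho:=\nu(b_2>0)\,\delta_{z_{e_2}}+\nu(b_2<0)\,\delta_{-z_{e_2}}.
$$

By Proposition 1, $\hat\mu_N\to\Gamma(\cdot;\rho)_\sharp\rho$. ∎

### D.2 Rates at fixed weights

*Proof of Theorem 4(b).* For log-ELU every $M$ is admissible, because $a_2>1$. In general, admissibility gives an $H$ and a set of queries of positive mass on which $|x|,|b|,\mathcal N\le H$ and $b_2\ge1/H$.

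The keys with $|y_1|\le1$ and $y_2\ge N^{1/a_2}$ have mass at least $c/N$. For large $N$ their scores against these queries are nonnegative. After enlarging $H$, apply Proposition 3 with $t=g(0)N^{1/a_2}$ and integrate over the queries. ∎

For part (c), the following strip estimate replaces the average over $M$.

**Proposition 5.** *For every unit vector $v\in\mathbb R^3$, every $L\ge1$ and every $\delta>0$,*
$$\nu\{x:\ |\bar x|\ge L,\ |\langle v,\bar x\rangle|\le\delta\}\le C\delta L^{-a_2}.$$

*Proof.* For $\delta\ge1/4$ this follows from the tail bound $\nu(|\bar x|\ge L)\le CL^{-a_2}$. Let $\delta<1/4$.

At each point of the set, some $k\in\{1,2\}$ satisfies $|v_k|(1+|x_k|)\ge1/8$. Otherwise $|v_3|>1/2$ and $|\langle v,\bar x\rangle|>1/4$. Also, some $l\in\{1,2\}$ satisfies $1+|x_l|\ge L/2$. It suffices to treat each pair $(k,l)$ separately.

Condition on the coordinate other than $x_k$. Then $x_k$ is confined to an interval of length $2\delta/|v_k|$. At the points under consideration,

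$$
f_k(x_k)\le C(1+|x_k|)^{-1-a_2}\le C|v_k|\,(1+|x_k|)^{-a_2}.
$$

If $l=k$, the conditional probability is thus at most $C\delta L^{-a_2}$. If $l\ne k$, it is at most $C\delta$, and the condition on $x_l$ supplies the factor $CL^{-a_2}$. ∎

*Proof of Theorem 4(c).* For $u\in\{1,2\}$, the function $\ell(|s|)^{-u}$ is integrable and decreasing in $|s|$. Integrating Proposition 5 over its level sets gives, for every $v\ne0$,

$$
\int_{|\bar x|\ge L}g_\star(\langle v,\bar x\rangle)^u\,\nu(dx)\le CL^{-a_2}/|v|. \tag{5}
$$

Let $A_L=\{L\le|\bar x|<2L\}$ for $L=1,2,4,\dots$. As in (3), $1/\mathcal D\le C\ell(|\bar x|)$. We integrate the three fractions of (2) with $r=2$, each truncated at $1$.

For the first, use (5) with $v=M^\top\bar y$, whose norm is at least $c|\bar y|$. This gives

$$
\int_{A_L}\mathcal I_2\,d\nu\le CL^{-a_2}\int|\bar y|\,d\nu\le CL^{-a_2}.
$$

Since $\nu(A_L)\le CL^{-a_2}$, the Cauchy–Schwarz inequality bounds the contribution by $CN^{-1/2}\sum_L\ell(L)L^{-a_2}$. The sum converges because $a_2>1$.

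For the second, apply (5) in the key variable on each shell:

$$
\mathcal N\le\frac C{|b|}\sum_LL^{1-a_2}\le\frac C{|\bar x|}.
$$

The contribution is at most $CN^{-1/2}\int\ell(|\bar x|)^{3/2}|\bar x|^{-1}d\nu\le CN^{-1/2}$.

The third is at most $\min\{1,C\ell(|\bar x|)^2/N\}\le C\ell(|\bar x|)N^{-1/2}$, and $\ell(|\bar x|)$ is integrable.

Thus $\mathbb E\Delta_N^{(1)}\le CN^{-1/2}$, and Proposition 1 gives the same bound for $\mathbb E\Delta_N$. ∎
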